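\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\BOme}[1]{\Omega\left(#1\right)}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cara}{\textsc{CARA}}
\newcommand{\mix}{\textsc{MIX}}
\newcommand{\unwrap}{\textsc{UNWRAP}}
\newcommand{\spl}{\textsc{SPLIT}}
\newcommand{\lift}{\textsc{LIFT}}
\newcommand{\lead}{\textsc{LEAD}}
\newcommand{\dg}{\textsc{DEG}}
\allowdisplaybreaks

\title{A Sharp Storage Threshold for the Bandwidth Cost of Deterministic Integer Arithmetic in the Distributed Memory Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication-optimal algorithms for integer multiplication are optimal for one class of algorithms and for one representation, positional notation. We study the communication that integer arithmetic needs when both are unrestricted. Let $n$-bit integers be stored on $P$ processors, with $n\ge P^5$, so that each processor keeps $M$ bits of each number. We consider deterministic protocols for comparison and for addition, subtraction and multiplication without overflow, and we show that their bandwidth cost has a sharp threshold at $M^*=n/\lceil P/2\rceil$. If $M\le(1-\eps)M^*$ for a fixed $\eps>0$, then in \emph{every} representation one of the four operations has bandwidth cost $\BOme{n/P}$, and positional notation attains this bound. If $M\ge M^*+4\log P+5$, then there is a representation in which addition, subtraction and multiplication need \emph{no} communication, and comparison has bandwidth cost $\BO{\sqrt n\log^2P\log n}$. Hence, a total storage of about $2n$ bits per number is both necessary and sufficient for a polynomial saving. With truncation in place of comparison, no such saving is possible: the cost is $\BOme{n/P}$ for all $M\le(1-\eps)n$, even for randomized protocols.
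\end{abstract}

\section{Introduction}\label{sec:intro}
Arithmetic on long integers underlies computer algebra, exact geometric computation and computational number theory. When the numbers are spread over the local memories of many processors, the running time depends on the data that the processors exchange, as well as on the digit operations that they execute.

De Stefani~\cite{source} gave parallel versions of the standard and Karatsuba algorithms whose bandwidth costs match the lower bounds known for those two classes~\cite{BD19,hybrid}. With $n$ digits, $P$ processors and enough memory, these costs are $\Theta(n/\sqrt P)$ and $\Theta(n/P^{\log_3 2})$. His algorithms are assembled from subroutines for sum, difference and comparison that communicate only $\BO{\log P}$ words. Faster multiplication schemes narrow this disparity, but they cannot remove it. In positional notation, a product moves a constant fraction of the digits between processors~\cite{AA80,BK81}, so its bandwidth cost is $\BOme{n/P}$.

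Positional notation is, however, a design choice. In a \emph{residue number system}~\cite{Garner}, each processor stores the number modulo its own modulus, and products are computed without any communication. The known drawback is that comparison becomes expensive. The question behind the bounds above is therefore whether the $\BOme{n/P}$ cost belongs to integer arithmetic itself, or only to the representations in use.

In this work, we answer this question for $n\ge P^5$. The answer depends on the storage given to each number. Below about $2n$ bits in total, no representation improves on positional notation by more than a constant factor. Just above, a suitable representation makes multiplication free of communication and also supports deterministic comparison with bandwidth cost about $\sqrt n$.

\paragraph{Related work}
The lower bounds of Bilardi and De Stefani~\cite{BD19} and of De Stefani~\cite{hybrid} cover standard, Toom-Cook and hybrid algorithms. Parallel Toom-Cook algorithms were later studied by Nissim, Schwartz and Spiizer~\cite{NSS}. The bounds in~\cite{AA80,BK81} and the reduction from transposition by Harvey and van der Hoeven~\cite{HvdH} hold for arbitrary algorithms, but they assume binary operands. Recent progress on the sequential time of multiplication~\cite{OpenAI} does not affect the $\BOme{n/P}$ bound. Winograd~\cite{Winograd} proved lower bounds for arbitrary encodings, for circuit depth rather than for communication.

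Sign detection in residue systems has been studied since Szabo~\cite{Szabo} proved limitations for nonredundant systems. The usual methods approximate a sum of fractions given by the Chinese remainder theorem (e.g.,~\cite{BEPP}), or add a small redundant modulus~\cite{SK89}. Our lower bound shows that, with deterministic protocols, a few redundant moduli can never give sublinear communication. We are not aware of an earlier communication lower bound for these operations that holds in all representations. Nor are we aware of an earlier representation with $\BO{n/P}$ bits per processor in which all of them have deterministic bandwidth cost $o(n/P)$.

Our comparison protocol uses an idea of Behrend~\cite{Behrend} and Rankin~\cite{Rankin}: cut numbers into digit vectors and pass to squared norms. Chandra, Furst and Lipton~\cite{CFL} brought this idea to communication complexity. The closest protocol to ours is due to Hambardzumyan, Pitassi, Sherif, Shirley and Shraibman~\cite{HPSSS}. It tests whether a low-degree polynomial is constant when each player holds one of its values. We need the degree and the leading sign of the polynomial instead. We also need to obtain the polynomial from a representation that is closed under multiplication. Our lower bound for comparison ends with the corner argument of~\cite{CFL}, and its new part is the reduction from an arbitrary representation.

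\paragraph{Our contributions}
A \emph{number system with share size $M$} is any way of encoding the integers of absolute value below $2^n$ with $M$ bits on each processor (Section~\ref{sec:prelim}). Let $BW^*(n,P,M)$ be the least $b$ such that some number system with share size $M$ has deterministic protocols of bandwidth cost at most $b$ for addition, subtraction, multiplication and comparison. The first three need to be correct only when the result is in range.

\begin{itemize}
\item Our main result locates the share size at which $BW^*$ collapses.
\begin{theorem}[Storage threshold]\label{thm:main}
Let $P\ge2$, $n\ge P^5$ and $M^*=n/\lceil P/2\rceil$.
\begin{enumerate}
\item[(a)] Fix $0<\eps<1$. If $\lceil n/P\rceil+1\le M\le(1-\eps)M^*$ and $n$ is large enough in terms of $\eps$, then $BW^*(n,P,M)=\Theta(n/P)$, with constants depending only on $\eps$.
\item[(b)] If $M\ge M^*+4\log P+5$, then $BW^*(n,P,M)=\BO{\sqrt n\log^2P\log n}$. This is achieved by a system in which addition, subtraction and multiplication use no communication.
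\end{enumerate}
\end{theorem}
Since $n/P\ge n^{4/5}$, the two regimes are polynomially far apart. For three processors, for example, the threshold is at $M^*=n/2$.

\item Part (b) is achieved by \cara{} (Communication-Avoiding Residue Arithmetic). For $n\ge P^5$, its comparison has latency $\BO{\log P\log n}$, nearly linear local computation and $\BO{n/P}$ working memory. With about $2^k n$ bits per number, for a constant $k$, the exponent of $n$ falls from $1/2$ to $1/(k+1)$ (Theorem~\ref{thm:cara}). Conversion to and from positional notation has bandwidth cost $\BO{n/P}$. A long program therefore pays this cost only for its inputs and outputs (Corollary~\ref{cor:program}).

\item The saving does not extend to \emph{truncation}, that is, to division by a power of two with the remainder discarded.
\begin{theorem}[No threshold for truncation]\label{thm:maintrunc}
Fix $0<\eps<1$. Let $P\ge2$, let $n\ge P^5$ be large enough in terms of $\eps$, and let $\lceil n/P\rceil+1\le M\le(1-\eps)n$. The least bandwidth cost with which a number system of share size $M$ supports addition, subtraction, multiplication and truncation is $\Theta(n/P)$, with constants depending only on $\eps$. This holds for both deterministic and randomized protocols.
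\end{theorem}
\end{itemize}

The lower bounds in both theorems hold for every $P$, and they allow unlimited local computation and working memory. Only the upper bounds use $n\ge P^5$. Determinism is needed in Theorem~\ref{thm:main}(a), as we show in Lemma~\ref{lem:random}. Above the threshold we do not determine $BW^*$ exactly. For three processors and $n/2+\BO1\le M\le(1-\eps)n$, we place it between $\BOme{n^{1/600}}$ and $\BO{\sqrt n\log n}$ (Corollary~\ref{cor:three}).

\paragraph{Paper organization}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:overview} outlines the strategy. Section~\ref{sec:components} develops four subroutines on distributed polynomials, from which Section~\ref{sec:cara} builds \cara{}. Sections~\ref{sec:lower} and~\ref{sec:trunc} prove the lower bounds for comparison and for truncation. Each of these two sections ends with the proof of the corresponding theorem above.

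\section{Preliminaries}\label{sec:prelim}
We use the distributed memory model of~\cite{source} with binary digits. There are $P\ge2$ processors, numbered $0,\dots,P-1$, and any two can exchange messages. Logarithms are in base $2$. We write $F_g$ for the coefficient of $t^g$ in a polynomial $F(t)$, we identify $F$ with its coefficient vector, and we set $\deg0=-\infty$.

\subsection{Data layout}
Let $I_n=\{x\in\Z:|x|<2^n\}$. A \emph{number system with share size $M$} consists of a set $\mathcal E\subseteq(\{0,1\}^M)^P$ of \emph{encodings} and a surjective map from $\mathcal E$ to $I_n$, which gives the value of each encoding. Processor $j$ stores component $j$ of an encoding, called its \emph{share}. A number may have many encodings, and the map is arbitrary. Note that $M$ measures the storage for one number, and not the whole local memory.

A protocol for addition, subtraction or multiplication starts from any encodings of $x$ and $y$. If the result lies in $I_n$, the protocol must end with some encoding of it. A protocol for truncation does the same for $\lfloor x/2^h\rfloor$, where $x\ge0$ and $h$ is known to all processors. A protocol for comparison must determine the sign of $x-y$ and announce it in a message. Only shares are kept from one operation to the next. A constant in a program is given by a fixed encoding.

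In \emph{positional notation}, processor $j$ stores the sign of $x$ and the $j$-th block of $\lceil n/P\rceil$ bits of $|x|$.

\subsection{Algorithmic performance metrics}
Communication proceeds in steps. In each step a processor either sends or receives at most one message. The \emph{transcript} is the sequence of all messages. The transcript so far determines whether the protocol halts and, if it does not, who sends how many bits to whom in the next step. This covers every fixed schedule, and it means that no information is carried by timing. We use the following worst-case measures:
\begin{itemize}
\item the \emph{latency}, which is the number of steps;
\item the \emph{bandwidth cost}, which is the sum over the steps of the length of the longest message;
\item the \emph{volume}, which is the total length of all messages;
\item the \emph{computational cost}, which is the number of bit operations along the critical path.
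\end{itemize}
A protocol of volume $c$ has at most $2^c$ transcripts, and its bandwidth cost is at least $c/P$. We prove all lower bounds for the volume. A \emph{randomized} protocol may also read a random string shared by all processors. The notation $\tilde{\mathcal O}$ hides factors $\log^{\BO1}n$.

\subsection{Bounds for corner-free sets}
A \emph{corner} in $\Z^d$ is a set $\{u,u+he_1,\dots,u+he_d\}$, where $h\ne0$ is an integer and the $e_i$ are the unit vectors. Let $\rho_d(N)$ be the largest density of a subset of $\{0,\dots,N-1\}^d$ that contains no corner. Clearly, $\rho_1(N)=1/N$. This trivial case is all that Theorem~\ref{thm:main} needs. For Corollary~\ref{cor:three}, we use the following result of Jaber, Liu, Lovett, Ostuni and Sawhney, applied to the group $\Z/4N\Z$.

\begin{theorem}[{\cite[Theorem 1.1]{JLLOS}}]\label{thm:corners}
There is a constant $c_0>0$ such that $\rho_2(N)=\BO{\exp(-c_0(\log N)^{1/600})}$.
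\end{theorem}

\section{Overview of the strategy}\label{sec:overview}
Let $X=2^m$, and write $x=f(X)$, where the polynomial $f$ has the $K$ base-$X$ digits of $x$ as its coefficients. Toom's algorithm~\cite{Toom} evaluates $f$ at small integers $j$. Since
\[
f(j)\equiv x\pmod{X-j},
\]
these values are almost the residues of $x$ for the moduli $X,X-1,X-2,\dots$. \cara{} stores the residues, so that the ring operations are local. A comparison then has two phases.

\begin{itemize}
\item \textbf{Lifting.} The processors exchange a few leading bits of their residues. From these bits, processor $j$ recovers $f(j)$ \emph{exactly}, where $f$ is a digit polynomial of a fixed positive multiple of the number whose sign is needed.
\item \textbf{Finding the leading term.} The coefficients of $f$ are cut into short pieces, which form polynomials $v_\ell$. No cancellation can occur at the top of $S=\sum_\ell v_\ell^2$, so $\deg S=2\deg f$. The values $S(j)$ are computed locally, and they are short. They determine $S$ if $P\ge2K-1$.
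\end{itemize}
The condition $P\ge2K-1$ gives $K=\lceil P/2\rceil$, and hence shares of about $M^*$ bits.

The lower bound meets the same quantity for a different reason. If $M\le(1-\eps)M^*$, the processors split into two groups, each of which stores at most $(1-\eps)n$ bits of a number. Each group then has a large set of numbers that it cannot tell apart. A constant number of arithmetic operations turns these two sets into sets that interleave on the number line. Comparing their elements is as hard as testing the equality of two long strings.

\section{Parallel algorithmic components}\label{sec:components}
In this section and the next, we assume $n\ge P^5$. Let $V=(j^g)_{0\le j,g<P}$ be the Vandermonde matrix, with $0^0=1$, and let
\[
\Lambda=(P-1)!,\qquad \Gamma=\Lambda V^{-1},\qquad q=\lceil2P\log P\rceil .
\]
By Lagrange's formula, column $j$ of $\Gamma$ lists the coefficients of $\pm\binom{P-1}{j}\prod_{i\ne j}(t-i)$, where $i$ ranges over $\{0,\dots,P-1\}$. So $\Gamma$ is an integer matrix. The absolute values in any of its rows sum to at most $2^{P-1}P!\le2^q$. The row sums of $V$, and the number $\Lambda$, are also at most $2^q$. Each processor keeps both matrices, which take $\BO{P^2q}=\BO{n/P}$ bits.

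We say that a polynomial $F\in\Z[t]$ of degree less than $P$ is \emph{distributed} if each processor $j$ holds $F(j)$. We repeatedly use the following property of signed digits.

\begin{fact}\label{fact:digits}
Let $B\ge2$ and $e_0,e_1,\dots,e_h$ be integers with $|e_i|<B$ and $e_h\ne0$. Then $\sum_ie_iB^i$ is nonzero and has the sign of $e_h$.
\end{fact}
Indeed, the lower terms contribute at most $B^h-1$ in absolute value.

\subsection{Parallel evaluation and interpolation}
Let $\Phi\in\{V,\Gamma\}$, and let each processor $j$ hold $N$ integers $y_{j,0},\dots,y_{j,N-1}$ of absolute value below $2^\beta$. The subroutine $\mix(\Phi)$ gives each processor $i$ the $N$ sums $\sum_j\Phi_{ij}y_{j,\ell}$.
\begin{enumerate}
\item Processor $j$ forms $Y_j=\sum_\ell y_{j,\ell}2^{\ell(\beta+q+1)}$ and writes it as $\sum_{h<P}Y_{j,h}2^{hd}$, where $d=\lceil N(\beta+q+1)/P\rceil$ and $|Y_{j,h}|<2^d$.
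\item In an all-to-all exchange, each $Y_{j,h}$ is sent to processor $h$.
\item Processor $h$ computes $\sum_j\Phi_{ij}Y_{j,h}$ for every $i$. In a second all-to-all exchange, it sends this sum to processor $i$.
\item Processor $i$ assembles $\sum_j\Phi_{ij}Y_j$ and reads off its signed digits in base $2^{\beta+q+1}$.
\end{enumerate}

\begin{lemma}\label{lem:mix}
Let $Z=N(\beta+q)+Pq$. \mix{} can be executed with bandwidth cost $\BO{Z\log P}$ and latency $\BO{\log P}$, or with bandwidth cost $\BO Z$ and latency $\BO P$. It uses $\BO Z$ working memory and has computational cost $\tilde{\mathcal O}(PZ)$.
\end{lemma}
\begin{proof}
Each required sum has absolute value below $2^{\beta+q}$, so step 4 recovers it uniquely. In each exchange a processor sends $P$ pieces of at most $d+q+1=\BO{Z/P}$ bits. Sending them directly takes $P-1$ cyclic shifts of one piece each. Alternatively, as in~\cite{Bruck}, use $\lceil\log P\rceil$ cyclic shifts. Shift $i$ advances by $2^i$ positions those pieces whose total displacement modulo $P$ has bit $i$ set. Each processor always holds one piece for each displacement, so it sends $\BO Z$ bits per shift. A cyclic shift takes at most three steps. Step 3 consists of $P^2$ products of $\BO{Z/P}$-bit integers, which we compute by a fast sequential algorithm.
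\end{proof}
We use the version with latency $\BO{\log P}$ unless stated otherwise.

\subsection{Parallel recovery of carries}
Let $\theta$ be a real polynomial of degree less than $P$ whose values are known only modulo $1$. More precisely, processor $j$ holds a rational $a_j\in[0,1)$ such that
\begin{equation}\label{eq:torus}
\theta(j)-(a_j+\delta_j)\in\Z\qquad\text{for some real $\delta_j$ with }|\delta_j|\le2^{-q-4}.
\end{equation}
The subroutine \unwrap{} recovers consistent integer parts from $\BO q$ bits of each $a_j$.
\begin{enumerate}
\item Processor $j$ rounds $a_j$ down to a multiple $\tilde a_j$ of $2^{-q-4}$.
\item By $\mix(\Gamma)$ on the integers $2^{q+4}\tilde a_j$, processor $g$ obtains $(\Gamma\tilde a)_g$. It rounds this to a nearest integer $\kappa_g$.
\item By $\mix(V)$, processor $j$ obtains the integer $u_j=(V\kappa)_j$.
\end{enumerate}

\begin{lemma}\label{lem:unwrap}
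There is a real polynomial $R$ of degree less than $P$ such that:
\begin{enumerate}
\item[(i)] $R-\Lambda\theta\in\Z[t]$, and $|R_g|\le5/8$ for all $g$;
\item[(ii)] $R_g=\Lambda\theta_g$ whenever $|\Lambda\theta_g|\le1/4$;
\item[(iii)] $R(j)=\Lambda(a_j+\delta_j)-u_j$ for all $0\le j<P$.
\end{enumerate}
Running $N$ instances together takes two calls to \mix{} with $Z=\BO{(N+P)q}$.
\end{lemma}
\begin{proof}
Let $R=\Gamma(a+\delta)-\kappa$. By~\eqref{eq:torus}, the vector $V\theta-(a+\delta)$ is integral. Multiplying by $\Gamma$ shows that $\Lambda\theta-\Gamma(a+\delta)$ is integral, and hence so is $R-\Lambda\theta$. Each entry of $a+\delta-\tilde a$ has absolute value at most $2^{-q-3}$, so $|R_g|\le1/2+2^q2^{-q-3}=5/8$. This proves (i). In (ii), $R_g-\Lambda\theta_g$ is an integer of absolute value at most $7/8$. Part (iii) follows from $V\Gamma=\Lambda I$. All inputs to \mix{} have $\BO q$ bits.
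\end{proof}

\subsection{Parallel splitting of coefficients}
Let $F$ be distributed, with $|F_g|<2^s$ for all $g$. Given an integer $\lambda\ge2$, let $b=\lceil(s+q+2)/\lambda\rceil$ and $B=2^b$. The subroutine \spl{} proceeds as follows.
\begin{enumerate}
\item For $\ell=1,\dots,\lambda$ together, run \unwrap{} on $\theta^{(\ell)}=F/B^\ell$, with $a_j^{(\ell)}=(F(j)\bmod B^\ell)/B^\ell$ and $\delta_j=0$. Let $u_j^{(\ell)}$ be the outputs, and let $u_j^{(0)}=0$.
\item For $\ell=0,\dots,\lambda-1$, processor $j$ computes
\begin{equation}\label{eq:split}
\Lambda\left(\lfloor F(j)/B^\ell\rfloor\bmod B\right)-Bu_j^{(\ell+1)}+u_j^{(\ell)}.
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem:split}
The numbers~\eqref{eq:split} are the values $v_\ell(j)$ of polynomials $v_0,\dots,v_{\lambda-1}\in\Z[t]$ whose coefficients have absolute value below $B$, and which satisfy $\sum_\ell B^\ell v_\ell=\Lambda F$. Further, $\deg F=\max_\ell\deg v_\ell$. If $F\ne0$ and $\ell^*$ is the largest index with $\deg v_{\ell^*}=\deg F$, then the leading coefficients of $F$ and $v_{\ell^*}$ have the same sign.
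\end{lemma}
\begin{proof}
Let $R^{(\ell)}$ be the polynomials of Lemma~\ref{lem:unwrap}. Set $R^{(0)}=0$ and $a_j^{(0)}=0$, and define $v_\ell=BR^{(\ell+1)}-R^{(\ell)}$. Both terms lie in $\Lambda F/B^\ell+\Z[t]$, so $v_\ell\in\Z[t]$. Its coefficients are at most $\frac58(B+1)<B$ in absolute value. Since $\Lambda|F_g|/B^\lambda<1/4$, part (ii) gives $R^{(\lambda)}=\Lambda F/B^\lambda$. Hence the sum $\sum_\ell B^\ell v_\ell$ telescopes to $\Lambda F$. Formula~\eqref{eq:split} follows from part (iii), because
\[
Ba_j^{(\ell+1)}-a_j^{(\ell)}=\lfloor F(j)/B^\ell\rfloor\bmod B .
\]
The remaining claims follow by applying Fact~\ref{fact:digits} to each coefficient of $\Lambda F$.
\end{proof}

\subsection{Parallel computation of the leading sign}
Fix a constant $k\ge1$ and a bound $m=\BO{n/P}$. Let $\lambda=\lceil(n/P^2)^{1/(k+1)}\rceil\ge2$, and define
\[
s_k=m,\qquad b_i=\lceil(s_i+q+2)/\lambda\rceil,\qquad s_{i-1}=2b_i+\lceil\log(\lambda P)\rceil\qquad(1\le i\le k).
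\]
A distributed polynomial $F$ is \emph{$i$-admissible} if $2^i\deg F<P$ and $|F_g|<2^{s_i}$ for all $g$. On such an input, $\dg_i$ gives $\deg F$ to all processors. Likewise, $\lead_i$ gives them the sign of the leading coefficient, or $0$ if $F=0$.

If $i=0$, both subroutines call $\mix(\Gamma)$, which gives $\Lambda F_g$ to processor $g$. The index and the sign of the highest nonzero coefficient are then found on a binary tree and broadcast. If $i\ge1$, they execute the following operations.
\begin{enumerate}
\item Run \spl{} on $F$ with $s=s_i$. Let $S_\ell=\sum_{h\ge\ell}v_h^2$. Processor $j$ can compute any $S_\ell(j)$ locally.
\item Call $\dg_{i-1}(S_0)$. The subroutine $\dg_i$ returns half of the result and stops. If $S_0=0$, then $\lead_i$ returns $0$.
\item By binary search with $\dg_{i-1}$, find the largest $\ell$ such that $\deg S_\ell=\deg S_0$.
\item Return $\lead_{i-1}(v_\ell)$.
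\end{enumerate}

\begin{lemma}\label{lem:lead}
On a $k$-admissible input, $\lead_k$ is correct. It has bandwidth cost $\BO{(\lambda+P)P\log^2P\log n}$, latency $\BO{\log P\log n}$, computational cost $\tilde{\mathcal O}(n/P)$ and working memory $\BO{n/P}$.
\end{lemma}
\begin{proof}
We prove the correctness of $\dg_i$ and $\lead_i$ by induction on $i$. The case $i=0$ is clear. Let $i\ge1$, and let $F$ be $i$-admissible. By Lemma~\ref{lem:split}, each $v_\ell$ and each $S_\ell$ has degree at most $2\deg F$. Its coefficients are below $\lambda P2^{2b_i}\le2^{s_{i-1}}$ in absolute value. So all these polynomials are $(i-1)$-admissible. The square of a nonzero real polynomial has a positive leading coefficient, and therefore
\[
\deg S_\ell=2\max_{h\ge\ell}\deg v_h .
\]
In particular, $\deg S_0=2\deg F$, and $\deg S_\ell$ does not increase with $\ell$. Step 3 thus finds the index $\ell^*$ of Lemma~\ref{lem:split}, and step 4 returns the correct sign.

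We have $s_{i-1}\le2s_i/\lambda+\BO{q+\log\lambda}$. Since $n/P\le P\lambda^{k+1}$, it follows that
\[
s_0=\BO{m/\lambda^k+q+\log\lambda}=\BO{P\lambda+q}.
\]
Hence every call to \mix{}, whether inside \spl{} or at level $0$, has $Z=\BO{(\lambda+P)q}$. A call to $\dg_i$ makes $2i+1$ calls to \mix{}, so $\lead_k$ makes $\BO{\log n}$ of them. Each tree operation takes $\BO{\log P}$ steps with messages of $\BO{\log P}$ bits. The bounds on bandwidth and latency now follow from Lemma~\ref{lem:mix}.

As $\lambda\le\sqrt n/P+1$ and $n\ge P^5$, we have $Z=\BO{\sqrt n\log P}$ and $PZ=\BO{n/P}$. At each level, the values $v_\ell(j)$ of one processor occupy $\BO{s_i+\lambda q}=\BO{n/P}$ bits. Computing them, or computing one value $S_\ell(j)$, takes $\tilde{\mathcal O}(n/P)$ operations. This gives the other two bounds.
\end{proof}

\section{\cara{}: Communication-Avoiding Residue Arithmetic}\label{sec:cara}
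Fix a constant $k\ge0$, and let
\[
K=\lceil P/2^k\rceil,\qquad m=\lceil(n+q+3)/K\rceil,\qquad X=2^m .
\]
In the number system $\cara_k$, processor $j$ stores the $m$-bit residue
\[
x_j=x\bmod(X-j).
\]
Moduli of this shape are common in residue arithmetic~\cite{BKP}. We do not need them to be coprime. To add, subtract or multiply, each processor applies the operation to its own residues modulo $X-j$.

\subsection{From residues to a distributed polynomial}
Let processor $j$ hold $x_j$, where $|x|<2^{n+1}$. The subroutine \lift{} has two steps.
\begin{enumerate}
\item Run \unwrap{} with $a_j=x_j/(X-j)$, obtaining $u_j$.
\item Processor $j$ computes $\Lambda x_j-(X-j)u_j$.
\end{enumerate}

\begin{lemma}\label{lem:lift}
After \lift{}, the processors hold a distributed polynomial $f$ with $\deg f<K$, with $|f_g|<X$ for all $g$, and with $f(X)=\Lambda x$.
\end{lemma}
\begin{proof}
Let $\theta(t)=\sum_{g<K}x\,t^g/X^{g+1}$. Summing the geometric series gives
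\[
\theta(j)=\frac{x}{X-j}+\delta_j,\qquad\text{where}\quad\delta_j=-\frac{x\,j^K}{X^K(X-j)}.
\]
By the choice of $m$, we have $|x|/X^K<2^{-q-2}$. Also $m\ge n/P\ge P^4$, so $X-j\ge4P^P\ge4j^K$. Hence $|\delta_j|\le2^{-q-4}$, and~\eqref{eq:torus} holds.

Let $R$ be given by Lemma~\ref{lem:unwrap}. By part (ii), $R_g=0$ for $g\ge K$, and $R_{K-1}=\Lambda x/X^K$. Define
\[
f(t)=(X-t)R(t)+R_{K-1}t^K .
\]
The terms in $t^K$ cancel, so $\deg f<K$. Substituting $t=X$ gives $f(X)=\Lambda x$. For $0\le g<K$ we have $f_g=XR_g-R_{g-1}$, where $R_{-1}=0$. By part (i), both terms lie in $\Lambda x/X^g+\Z$. So $f_g$ is an integer, and $|f_g|\le\frac58(X+1)<X$. Finally, by part (iii),
\[
f(j)=\Lambda x_j-\frac{\Lambda x\,j^K}{X^K}-(X-j)u_j+\frac{\Lambda x\,j^K}{X^K}=\Lambda x_j-(X-j)u_j .\qedhere
\]
\end{proof}

In particular, the residues determine $f$, and hence $x$. So $\cara_k$ is a number system.

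\subsection{Deterministic comparison}
To compare $x$ and $y$, the processors subtract their residues locally, apply \lift{} to $x-y$, and apply $\lead_k$ to the resulting polynomial.

\begin{theorem}\label{thm:cara}
Let $k\ge1$ be a constant, $P\ge2$ and $n\ge P^5$. The system $\cara_k$ has share size $n/\lceil P/2^k\rceil+\BO{\log P}$. Addition, subtraction and multiplication use no communication. Comparison is deterministic, with
\begin{align*}
\text{bandwidth cost}\quad&\BO{\left(P\,(n/P^2)^{1/(k+1)}+P^2\right)\log^2P\log n},\\
\text{latency}\quad&\BO{\log P\log n}.
\end{align*}
All four operations have computational cost $\tilde{\mathcal O}(n/P)$ and working memory $\BO{n/P}$. For $k=1$, the share size is at most $n/\lceil P/2\rceil+4\log P+5$, and the bandwidth cost is $\BO{\sqrt n\log^2P\log n}$.
\end{theorem}
\begin{proof}
We have $|x-y|<2^{n+1}$, so Lemma~\ref{lem:lift} applies. The polynomial $f$ is $k$-admissible, because $2^k(K-1)<P$. By Fact~\ref{fact:digits}, the sign of its leading coefficient is the sign of $f(X)=\Lambda(x-y)$. The costs follow from Lemma~\ref{lem:lead}, since \lift{} adds only one call to \unwrap{} and a constant number of local operations on $\BO m$-bit numbers.

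The share size is $m<n/K+(q+3)/K+1$, where $q+3\le2P\log P+4$ and $K\ge P/2^k$. For $k=1$ this gives $m\le n/K+4\log P+5$. In that case also $P(n/P^2)^{1/2}+P^2\le2\sqrt n$.
\end{proof}

\subsection{Positional notation and conversions}
The first statement of the next lemma is a single level of Toom's algorithm. We include it to show that our lower bounds are tight.

\begin{lemma}\label{lem:positional}
Let $n\ge P^5$. In positional notation, addition, subtraction, multiplication, comparison and truncation have deterministic protocols of bandwidth cost $\BO{n/P}$. For constant $k$, the same holds for conversion between positional notation and $\cara_k$, in both directions.
\end{lemma}
\begin{proof}
For addition, subtraction and comparison, each processor reports $\BO1$ bits to processor $0$, as in~\cite{source}. These give the order of its two blocks, and its outgoing carry for either incoming carry. Processor $0$ returns the carries and the sign. This costs $\BO P$ bits. Truncation is a shift, in which each block is sent to at most two processors. In the rest of the proof we use the version of \mix{} with bandwidth cost $\BO Z$. In every call, $Z=\BO{n/P+Pq}=\BO{n/P}$.

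\emph{Multiplication.} Let $Y=2^{\lceil n/P\rceil}$, $|x|=F(Y)$ and $|y|=G(Y)$, where the coefficients of $F$ and $G$ are the blocks. These are nonnegative and $|xy|<Y^P$, so $\deg(FG)<P$. Distribute $F$ and $G$ by $\mix(V)$, multiply locally, apply $\mix(\Gamma)$, and divide by $\Lambda$. Processor $g$ now holds $(FG)_g<PY^2\le Y^3$. It passes the two upper base-$Y$ digits to processors $g+1$ and $g+2$. Any digit that would go beyond processor $P-1$ is zero. Two additions complete the product.

\emph{Conversion to residues.} Regroup $|x|$ into $K$ blocks of $m=\Theta(n/P)$ bits, so that $|x|=F(X)$. After $\mix(V)$, processor $j$ reduces $\pm F(j)$ modulo $X-j$, using the sign of $x$.

\emph{Conversion from residues.} Apply \lift{} and then $\mix(\Gamma)$, so that processor $g$ obtains $f_g$. It writes $f_g=\Lambda f'_g+f''_g$ with $0\le f''_g<\Lambda$. Then
\[
x=\sum_gf'_gX^g+\frac1\Lambda\sum_gf''_gX^g .
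\]
The first sum is the difference of two numbers whose base-$X$ digits are $\max(f'_g,0)$ and $\max(-f'_g,0)$. The second term is a nonnegative integer below $X^K$. All processors can learn all the $f''_g$ at cost $\BO{Pq}$, after which processor $g$ computes digit $g$ of that integer. An addition, a subtraction and a regrouping of the blocks complete the conversion.
\end{proof}

Combining Lemma~\ref{lem:positional} with Theorem~\ref{thm:cara} for $k=1$ gives the following.

\begin{corollary}\label{cor:program}
Let $n\ge P^5$. Consider a program that uses addition, subtraction, multiplication and branching on comparisons, and whose values all lie in $I_n$. Suppose that it has $J$ inputs and outputs in positional notation, and that it executes $C$ comparisons. It can be run deterministically, with $\BO{n/P}$ bits per processor for each stored number, at a total bandwidth cost of
\[
\BO{Jn/P+C\sqrt n\log^2P\log n},
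\]
regardless of the number of additions, subtractions and multiplications.
\end{corollary}

\subsection{Randomized comparison}
With randomness, no redundancy is needed. The protocol below adapts Nisan's binary search with fingerprints~\cite{Nisan}.

\begin{lemma}\label{lem:random}
Let $n\ge P^5$. The system $\cara_0$, whose share size is $n/P+\BO{\log P}$, has a randomized comparison protocol with error probability at most $1/n$ and bandwidth cost $\BO{P^2\log^2P\log n+P\log^2n}$.
\end{lemma}
\begin{proof}
Apply \lift{} to $x-y$, and let $F$ be the result. Repeat the following $\lceil\log n\rceil$ times. Run \spl{} on $F$ with $\lambda=2$, and replace $F$ by $v_1$ if $\deg v_1=\deg F$, and by $v_0$ otherwise. By Lemma~\ref{lem:split}, this preserves the leading sign. Each round reduces the coefficient length from $s$ to at most $(s+q+3)/2$. Initially $s=m\le n$, so at the end $s\le q+4$. One call to $\mix(\Gamma)$ and a tree operation then give the sign.

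To find a degree, choose $\pi$ uniformly among the first $n^3$ primes larger than $P$. Processor $0$ collects the $P$ values modulo $\pi$, interpolates, and broadcasts the degree. This costs $\BO{P\log n}$ bits. It fails only if $\pi$ divides the leading coefficient, which has at most $n$ prime factors. The total error probability is thus at most $2\lceil\log n\rceil/n^2\le1/n$. Each round also spends $\BO{Pq\log P}$ bits in \spl{}.
\end{proof}

\section{Lower bounds for deterministic arithmetic with comparison}\label{sec:lower}
\subsection{Spreading a set by linear combinations}
The numbers that a group of processors cannot tell apart form a large set, but that set may be sparse and irregular. The next lemma turns it into a set that meets many intervals of a prescribed length $U$. The proof is a discrete form of Kaufman's second-moment argument for projections~\cite{Kaufman}.

\begin{lemma}\label{lem:spread}
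Let $0<\gamma<1$, and let $\tau\ge2/\gamma$, $U$ and $W$ be positive integers. Let $A\subseteq\{0,\dots,U-1\}$ satisfy $|A|\ge WU^\gamma$. Then there are a set $A'\subseteq A$ and integers $0\le a^0<U$ and $0\le\xi_1,\dots,\xi_\tau\le WU$ such that:
\begin{enumerate}
\item[(i)] $0\le\xi_h(a-a^0)<WU$ and $a\ge a^0$, for all $a\in A'$ and all $h$;
\item[(ii)] the function $\big\lfloor\frac1U\sum_h\xi_h(a_h-a^0)\big\rfloor$ takes at least $W/14$ values as $a_1,\dots,a_\tau$ range over $A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an interval of integers $I\subseteq\{0,\dots,U-1\}$ that maximizes $|A\cap I|/|I|^\gamma$. Let $D=|I|$, $a^0=\min I$ and $A'=A\cap I$. By maximality, $|A'|\ge|A|/U^\gamma\ge W$, and every interval of integers $J$ satisfies
\begin{equation}\label{eq:frostman}
|A'\cap J|\le|A'|\,(|J|/D)^\gamma .
\end{equation}

Draw $a_1,a'_1,\dots,a_\tau,a'_\tau$ independently and uniformly from $A'$, and let $\Delta=\max_h|a_h-a'_h|$. Then $\Pr[\Delta=0]\le1/W$. By~\eqref{eq:frostman} and $\gamma\tau\ge2$, for each integer $y\ge1$ we have
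\[
\Pr[\Delta\le y]\le\min\{1,(2y+1)/D\}^{\gamma\tau}\le\min\{1,3y/D\}^2 .
\]
Since $1/\Delta=\sum_{y\ge\Delta}\frac1{y(y+1)}$ for $\Delta\ge1$, it follows that
\[
\mathbb E\left[\frac{\mathbf 1_{\Delta\ge1}}{\Delta}\right]\le\sum_{1\le y\le D/3}\frac9{D^2}+\sum_{y>D/3}\frac1{y(y+1)}\le\frac6D .
\]

Now draw each $\xi_h$ independently and uniformly from $\{0,\dots,\lfloor WU/D\rfloor\}$. This set has $\Xi\ge WU/D\ge W$ elements. Property (i) always holds, because $0\le a-a^0<D$. The function in (ii) can take the same value on $(a_h)$ and $(a'_h)$ only if $|\sum_h\xi_h(a_h-a'_h)|<U$. If $\Delta\ge1$, fix all multipliers except one for which $|a_h-a'_h|=\Delta$. At most $2U/\Delta+1$ values of the remaining multiplier satisfy the inequality. So the probability of a collision is at most
\[
\frac1W+\frac1\Xi\left(\frac{12U}D+1\right)\le\frac{14}W .
\]
Fix multipliers for which this bound holds. A random variable with collision probability at most $14/W$ takes at least $W/14$ values, by the Cauchy--Schwarz inequality.
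\end{proof}

\subsection{From a number system to a corner-free set}
\begin{theorem}\label{thm:lower}
Let $0<\eps<1$, let $r\ge2$ be an integer, and let $\tau=\lceil8/\eps\rceil$ and $W=2^{\lfloor\eps n/4\rfloor}$. Assume that $2^{\eps n/4}>4r\tau$. Consider a number system whose processors can be partitioned into $r$ groups, so that the shares of each group total at most $(1-\eps)n$ bits. If addition, subtraction, multiplication and comparison have deterministic protocols of volume at most $c$, then
\[
(3r\tau+1)\,c\ \ge\ \log\frac1{\rho_{r-1}(\tau W)}-(r+1)\log(14r\tau).
\]
\end{theorem}
\begin{proof}
Let $\gamma=\eps/4$ and $U=2^{\lceil(1-\eps/2)n\rceil}\le2^n$. Fix one encoding of each number.

\emph{Inputs that a group cannot distinguish.} By the pigeonhole principle, for each group $i$ there is a set $A_i\subseteq\{0,\dots,U-1\}$ on which the shares of group $i$ are constant, and whose size is at least $2^{\eps n/2}\ge WU^\gamma$. Apply Lemma~\ref{lem:spread} to $A_i$, obtaining $A'_i$, $a_i^0$ and $\xi_{i,1},\dots,\xi_{i,\tau}$. Among the values in part (ii), keep those in the most frequent residue class modulo $r$. They form a set $Z_i\subseteq\{0,\dots,\tau W-1\}$ with $|Z_i|\ge W/(14r)$. For each $z\in Z_i$, fix numbers $a_{i,1}(z),\dots,a_{i,\tau}(z)\in A'_i$ such that
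\[
zU\le y_i(z)<(z+1)U,\qquad\text{where}\quad y_i(z)=\sum_{h=1}^\tau\xi_{i,h}\left(a_{i,h}(z)-a_i^0\right).
\]
With each $z=(z_1,\dots,z_r)\in Z_1\times\dots\times Z_r$ we associate the input that consists of the encodings of the $r\tau$ numbers $a_{i,h}(z_i)$. The data held by group $i$ do not depend on $z_i$.

\emph{The program.} The sum $z_1+\dots+z_r$ takes at most $r\tau W$ values. So there is an $N<r\tau W$ for which the set $\mathcal S$ of tuples with sum $N$ satisfies
\[
|\mathcal S|\ge\frac{(W/(14r))^r}{r\tau W}.
\]
Consider the program that computes $y=\sum_iy_i(z_i)$ and accepts if and only if $NU\le y<(N+r)U$. It accepts every $z\in\mathcal S$, and it rejects every $z$ with $|\sum_iz_i-N|\ge r$. It uses $r\tau$ subtractions, $r\tau$ multiplications, $r\tau-1$ additions and two comparisons. All its constants and intermediate values are nonnegative and at most
\[
2r\tau WU\le4r\tau\,2^{n-\eps n/4}<2^n,
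\]
so no overflow occurs. It therefore has at most $2^{(3r\tau+1)c}$ transcripts. Let $\mathcal S'\subseteq\mathcal S$ be a largest set of tuples with a common transcript.

\emph{The absence of corners.} Deleting the last coordinate maps $\mathcal S'$ injectively into $\{0,\dots,\tau W-1\}^{r-1}$. Suppose that the image contains a corner $u,u+he_1,\dots,u+he_{r-1}$. For $i<r$, let $z^{(i)}\in\mathcal S'$ be the preimage of $u+he_i$, and let $z^{(r)}$ be the preimage of $u$. Define
\[
z^*=(u_1,\dots,u_{r-1},\,N-u_1-\dots-u_{r-1}-h).
\]
For each $i\le r$, the tuples $z^*$ and $z^{(i)}$ differ only in coordinate $i$. In particular, $z^*\in Z_1\times\dots\times Z_r$, and group $i$ holds the same data on $z^*$ as on $z^{(i)}$. By induction on the steps, every processor sends the same messages on $z^*$ as in the common transcript of $\mathcal S'$. The transcript contains the outcomes of the comparisons, so $z^*$ is accepted. However, $u_1$ and $u_1+h$ both lie in $Z_1$, so $h$ is a nonzero multiple of $r$. The coordinates of $z^*$ sum to $N-h$, so $z^*$ is rejected. This is a contradiction.

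Hence the image is corner-free, and
\[
\rho_{r-1}(\tau W)\ge\frac{|\mathcal S|\,2^{-(3r\tau+1)c}}{(\tau W)^{r-1}}\ge\frac{2^{-(3r\tau+1)c}}{r\,(14r\tau)^r}.
\]
Taking logarithms completes the proof.
\end{proof}

The proof does not use the size or the form of the intermediate results. It bounds the volume of any deterministic protocol that decides the test $NU\le y<(N+r)U$ from the stored operands. Postponing or merging operations therefore does not avoid the bound.

\subsection{Comparison of the upper and lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) is the case $k=1$ of Theorem~\ref{thm:cara}. The upper bound in part (a) is Lemma~\ref{lem:positional}. For the lower bound, divide the processors into two groups of at most $\lceil P/2\rceil$ each. If $M\le(1-\eps)M^*$, each group stores at most $(1-\eps)n$ bits of a number. Theorem~\ref{thm:lower} with $r=2$ and $\rho_1(\tau W)=1/(\tau W)$ gives
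\[
(6\tau+1)\,c\ge\lfloor\eps n/4\rfloor-3\log(28\tau).
\]
Thus, for large $n$, some operation has volume $\BOme{\eps^2n}$ and bandwidth cost $\BOme{\eps^2n/P}$.
\end{proof}

The case $r=3$ shows that a polynomial cost persists for some distance above the threshold.

\begin{corollary}\label{cor:three}
Fix $0<\eps<1$. If $M\le(1-\eps)n/\lceil P/3\rceil$ and $n$ is large enough, then $BW^*(n,P,M)=\BOme{n^{1/600}/P}$. In particular, if $n/2+12\le M\le(1-\eps)n$, then
\[
\BOme{n^{1/600}}\le BW^*(n,3,M)\le\BO{\sqrt n\log n}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $r=3$, together with Theorem~\ref{thm:corners}. The upper bound is Theorem~\ref{thm:main}(b).
\end{proof}

By Theorem~\ref{thm:lower}, an upper bound $\BO{n^{1/2-\eta}}$ for three processors in this range, with $\eta>0$, would give planar corner-free sets of density $\exp(-\BO{(\log N)^{1/2-\eta}})$. These would be much denser than the sets obtained from Behrend's construction.

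\section{Lower bounds for arithmetic with truncation}\label{sec:trunc}
When $M$ is close to $n$, the processors can no longer be split into a few groups that each miss part of a number. We consider instead all initial segments of the processors. We show that each segment knows either almost nothing or almost everything about some numbers. One processor cannot bridge this difference unless its share is large.

\subsection{A program that enlarges every set}
Let $n\ge16$ and $w=\lfloor(n-2)/3\rfloor$, so that $4w\ge n$.

\begin{lemma}\label{lem:grow}
For every nonempty $A\subseteq\{0,\dots,2^n-1\}$ there is a straight-line program with three inputs and $64$ additions, subtractions, multiplications and truncations that has the following properties. On inputs from $A$, all its values lie in $\{0,\dots,2^n-1\}$, and it produces at least $(\min\{|A|,2^w\}/3)^3$ distinct outputs.
\end{lemma}
\begin{proof}
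We use multiply-shift hashing~\cite{Dietz}. Let $a^{(0)},\dots,a^{(3)}$ be the digits of $a$ in base $2^w$. For constants $0\le\xi_0,\dots,\xi_3<2^{2w}$, let
\[
H(a)=\left\lfloor2^{-w}\left(\Big(\sum_{i=0}^3\xi_ia^{(i)}\Big)\bmod2^{2w}\right)\right\rfloor\in\{0,\dots,2^w-1\}.
\]
A remainder modulo a power of two takes a truncation, a multiplication and a subtraction. So the digits take $9$ operations, the sum takes $7$, and the rest takes $4$. The sum is below $2^{3w+2}\le2^n$.

Choose the $\xi_i$ uniformly at random, and let $a\ne a'$. Some digit difference $a^{(i)}-a'^{(i)}$ is an odd multiple of $2^v$ with $v<w$. For fixed values of the other constants, the difference of the two sums modulo $2^{2w}$ is then uniform on a coset of the multiples of $2^v$. This coset has $2^{2w-v}$ elements. If $H(a)=H(a')$, the difference is congruent to an integer of absolute value below $2^w$, and at most $2^{w+1-v}$ elements of the coset have this property. Hence $\Pr[H(a)=H(a')]\le2^{1-w}$.

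For independent uniform $a,a'\in A$, the collision probability is thus at most $1/|A|+2^{1-w}$. So some choice of the constants gives $|H(A)|\ge\min\{|A|,2^w\}/3$. The program outputs $H(a_0)+2^wH(a_1)+2^{2w}H(a_2)$. This takes $3\cdot20+4$ operations and has $|H(A)|^3$ distinct values.
\end{proof}

\subsection{The lower bound and its tightness}
\begin{theorem}\label{thm:trunc}
Let $n\ge16$, and consider a number system with share size $M$ on any number of processors. Suppose that addition, subtraction, multiplication and truncation have randomized protocols of volume at most $c$. Suppose also that each of them returns an encoding of the correct result with probability at least $1/2$ whenever that result is in range. Then $c\ge(n-M)/96-2$.
\end{theorem}
\begin{proof}
For a tuple $\sigma$ of $j$ shares, let $A(\sigma)$ be the set of $x\in\{0,\dots,2^n-1\}$ that have an encoding in which processors $0,\dots,j-1$ hold $\sigma$. Let $\alpha_j$ be the maximum of $|A(\sigma)|$ over such tuples. Then
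\[
\alpha_0=2^n,\qquad\alpha_P=1,\qquad\alpha_j\le2^M\alpha_{j+1}.
\]

Fix $j$, and fix a tuple $\sigma$ that attains $\alpha_j$. Take the program of Lemma~\ref{lem:grow} for $A(\sigma)$. For each of its possible outputs, choose one triple of inputs from $A(\sigma)$ that produces it, and encode the three inputs so that the first $j$ processors hold $\sigma$. With independent random strings, all $64$ operations succeed with probability at least $2^{-64}$. So we can fix the random strings in such a way that at least a $2^{-64}$ fraction of the chosen triples is processed correctly.

The first $j$ processors start with the same data in all these runs. Their shares of the output therefore depend only on the transcript, and they form at most $2^{64c}$ distinct tuples. Each tuple is compatible with at most $\alpha_j$ output values. Consequently,
\[
\min\{\alpha_j,2^w\}^3\le Q\,\alpha_j,\qquad\text{where}\quad Q=27\cdot2^{64(c+1)} .
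\]
So, for every $j$, either $\alpha_j\le\sqrt Q$ or $\alpha_j\ge2^{3w}/Q$.

We claim that $Q^{3/2}\ge2^{3w-M}$. This is clear if $\sqrt Q\ge2^n$. Otherwise, let $j$ be the last index with $\alpha_j>\sqrt Q$. Then $j<P$, and
\[
2^{3w}/Q\le\alpha_j\le2^M\alpha_{j+1}\le2^M\sqrt Q ,
\]
which proves the claim. Since $3w\ge n-4$ and $\log Q\le64c+69$, we obtain $96c+104\ge n-M-4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maintrunc}]
For $M\le(1-\eps)n$, Theorem~\ref{thm:trunc} gives volume at least $\eps n/96-2$, and hence bandwidth cost $\BOme{\eps n/P}$. Lemma~\ref{lem:positional} gives a matching deterministic upper bound.
\end{proof}

\section{Conclusion}
For $n\ge P^5$, we determined how much storage is needed before a change of representation reduces the bandwidth cost of deterministic addition, subtraction, multiplication and comparison. Positional notation is optimal up to constant factors for share sizes up to $(1-\eps)n/\lceil P/2\rceil$. Just above $n/\lceil P/2\rceil$, \cara{} is polynomially cheaper, and it multiplies without communicating. When truncation is also required, positional notation stays optimal for all share sizes up to $(1-\eps)n$.

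Several questions remain open. Our upper bounds need $n\ge P^5$, mainly because the entries of the Vandermonde matrix and of its inverse have $\Theta(P\log P)$ bits. We do not know how large $P$ can be before the threshold disappears. Above the threshold, our bounds do not match, and Theorem~\ref{thm:lower} ties the gap to the density of corner-free sets. We have also not tried to minimize the latency of comparison. Finally, our arguments do not cover addition and multiplication modulo $2^n$ when neither comparison nor truncation is available.

\end{document}
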